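# Line Searches with a Relaxation Below the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-tolerant line searches relax the Armijo condition by a margin $2\epsilon_A$, and their convergence theory requires $\epsilon_A$ to dominate the noise in the function. This paper studies smaller margins for the gradient projection method of Lou, Sun and Nocedal, when the errors in the function are independent and identically distributed and the accepted function value is stored. We prove that, for every noise distribution of finite variance and every $\epsilon_A>0$, the steplength-weighted average of the stationarity measure is $O(\epsilon_A+\epsilon_g^2)$, where $\epsilon_g$ bounds the gradient error, plus a term inversely proportional to the expected sum of the steplengths. The noise in the function enters only the latter term. This is false if the function is re-evaluated at each iterate. We then show that the steplengths have infinite sum if $2\epsilon_A$ exceeds the scale of the lower tail of the noise, and finite sum if it is smaller. For Gaussian noise of level $\sigma$ and $\lambda=\epsilon_A/\sigma\to0$, a unit of steplength costs $\exp((\pi^2/16-\tfrac14\log^22+o(1))/\lambda^2)$ function evaluations.

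## 1. Introduction

A backtracking line search can break down when the function values it compares are noisy. The usual remedy is to add a margin $2\epsilon_A$ to the Armijo condition [5]. This device has been analyzed for bounded errors [5, 6], subexponential errors [9] and heavy-tailed errors [14]; see [7, §3.10] for a recent review. In these analyses the margin must be at least a bound on the error, or on its mean absolute value, and the guaranteed accuracy deteriorates with that bound.

Lou, Sun and Nocedal [10] use the relaxed condition in a gradient projection method, `GP-LS`. Suppose the errors in the function and gradient are bounded by $\epsilon_b$ and $\epsilon_g$, and that $\epsilon_A>\epsilon_b$. They show that a stationarity measure then has limit inferior $O(\epsilon_g^2+\epsilon_A+\epsilon_b)$. Their experiments, however, favor margins that this theorem excludes. The choice $\epsilon_A\approx\epsilon_b$ produces oscillations, whereas margins ten and a hundred times smaller work well, the smallest at the price of many rejected steps. They propose the rule $\epsilon_A=\lambda\sigma$ with $\lambda\in[1,2]$, where $\sigma$ is the standard deviation of the noise, and they treat stochastic and computational noise in the same way.

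Computational noise has one special feature: a second evaluation at the same point returns the same value. The reference value in each line search is therefore the one that was accepted in the previous line search, and its error is biased downward. The same is true for stochastic noise whenever the code stores the accepted value. We ask three questions about this setting.

1. How accurate is the method when $\epsilon_A$ is far below the noise level?
2. How small can $\epsilon_A$ be before the iterates stop moving?
3. How many function evaluations does a small margin cost?

The bias of a stored value has been studied in other fields. Arnold and Beyer [3] found that it lowers the success probability of an evolution strategy on a spherical model but improves its performance. Antipov and Doerr [2] proved that storing values makes an evolutionary algorithm more robust on a discrete benchmark. A similar exchange of speed for accuracy occurs in pseudo-marginal sampling [1]. In random search, the bias can be removed by increasing the sample size [16].

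If the objective is constant and the gradient exact, the stored errors form, up to sign, the *$\delta$-exceedance record process* of [4]. Park, Szendro, Neidhart and Krug [13] discovered that this process has a phase transition for exponential tails. Other tails and the waiting times between records are studied in [12, 15]. The location of the threshold in our second result comes from this literature.

### 1.1. Contributions of the Paper

Our main result, Theorem 4.3, shows that the limiting accuracy of `GP-LS` is controlled by $\epsilon_A$ and $\epsilon_g$ alone, provided the steplengths have infinite expected sum. The constants are explicit and do not depend on the noise distribution. The objective may be nonconvex, the noise may be unbounded, and no relation between $\epsilon_A$ and $\sigma$ is imposed. Up to a factor logarithmic in the initial trial steplength, the term in $\epsilon_A$ is one that already occurs with *exact* function values. To our knowledge, this is the first guarantee for a relaxed Armijo search with persistent noise in which the limiting accuracy is independent of the noise in the function. The proof rests on a potential function built from the distribution function of the noise.

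Two further results describe the price of this accuracy. Theorem 5.3 carries the phase transition of record processes over to the line search, where the acceptance thresholds depend on the iterates. It implies that no rule of the form $\epsilon_A=\lambda\sigma$ is safe for all distributions. Theorem 5.5 gives the exact exponential rates of the evaluation cost and of the mean steplength for Gaussian noise. We have not found these two constants in the literature, even for the record process.

### 1.2. Organization of the Paper

The algorithm and noise model are stated in §2. In §3 we use a simple quadratic to show what can and cannot be expected. The main theorem is proved in §4, and §5 treats the choice of the relaxation. Final remarks are given in §6, and one longer proof is deferred to Appendix A.

## 2. Noise and Stored Function Values

We consider the problem $\min_{x\in\Omega}f(x)$ and write $g=\nabla f$. The projection onto $\Omega\subseteq\mathbb R^n$ is denoted by $P_\Omega$, and $t_\pm=\max\{\pm t,0\}$. The following is `GP-LS` from [10], with a constant margin and with the storage of the accepted value made explicit.

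> **Algorithm 1** (`GP-LS` with stored function values)
>
> **Input:** $x_0\in\Omega$; $\rho,c\in(0,1)$; $\alpha_0>0$; $\epsilon_A>0$.
>
> Evaluate $\tilde f_0=\tilde f(x_0)$. For $k=0,1,\dots$:
>
> 1. Compute a gradient estimate $\tilde g_k$. Set $\tilde p_k=P_\Omega[x_k-\alpha_0\tilde g_k]-x_k$ and $s_k=-\tilde g_k^T\tilde p_k$.
> 2. Try $j=0,1,\dots$ in turn, and let $j_k$ be the first index for which
> $$\tilde f(x_k+\rho^j\tilde p_k)\le\tilde f_k-c\rho^js_k+2\epsilon_A.\tag{2.1}$$
> 3. Set $\beta_k=\rho^{j_k}$ and $x_{k+1}=x_k+\beta_k\tilde p_k$. Let $\tilde f_{k+1}$ be the value that satisfied (2.1).

The next three assumptions are in force unless stated otherwise.

**Assumption 2.1.** The set $\Omega$ is nonempty, closed and convex. On $\Omega$, we have $f\ge f_*>-\infty$ and $g$ is $L$-Lipschitz.

**Assumption 2.2.** For all $k$, $\|\tilde g_k-g(x_k)\|\le\epsilon_g$.

**Assumption 2.3.** Each evaluation returns $\tilde f(x)=f(x)+Z$, where $Z$ is independent of everything computed earlier and has a fixed distribution function $F$ with variance $\sigma^2<\infty$.

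Let us comment on these assumptions. The gradient errors may depend on the past in an arbitrary way, and $Z$ need not have mean zero or a density. Assumption 2.3 is the i.i.d. model used in [10] to motivate the rule $\epsilon_A=\lambda\sigma$. It also describes the stochastic model of computational noise [11], as long as no point is evaluated twice. It does not cover errors whose distribution varies with $x$, which are allowed in [6, 9, 14].

### 2.1. The Stationarity Measure

Let $p_k=P_\Omega[x_k-\alpha_0g(x_k)]-x_k$. The measure used in [10] is $\chi_k=-g(x_k)^Tp_k$, which vanishes exactly at stationary points. The variational inequality of the projection gives
$$\|p_k\|^2\le\alpha_0\chi_k,\qquad\|\tilde p_k\|^2\le\alpha_0s_k.\tag{2.2}$$
Since $\tilde p_k$ maximizes $-\tilde g_k^Tp-\|p\|^2/(2\alpha_0)$ over $p\in\Omega-x_k$,
$$s_k\ge-\tilde g_k^Tp_k-\frac{\|p_k\|^2}{2\alpha_0}\ge\frac{\chi_k}2-\epsilon_g\sqrt{\alpha_0\chi_k}\ge\frac{\chi_k}4-\alpha_0\epsilon_g^2 .$$
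Thus $\chi_k\le4s_k+4\alpha_0\epsilon_g^2$, and it suffices to bound $s_k$.

With random noise, $\liminf s_k$ can be small merely because of occasional lucky runs. We therefore concentrate on the weighted average
$$S_K:=\frac1{B_K}\,\mathbb E\sum_{k<K}\beta_ks_k,\qquad\text{where}\quad B_K:=\mathbb E\sum_{k<K}\beta_k .$$

### 2.2. The Error in the Stored Value

Let $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on everything computed up to and including $\tilde g_k$. Define
$$r:=2\epsilon_A,\qquad\delta_k:=\tilde f_k-f(x_k),\qquad t_k:=\delta_k+r,$$
$$a_{k,j}:=f(x_k+\rho^j\tilde p_k)-f(x_k)+c\rho^js_k,\qquad t_{k,j}:=t_k-a_{k,j}.$$
The quantity $a_{k,j}$ is the violation of the unrelaxed Armijo condition with exact function values. Trial $j$ satisfies (2.1) exactly when its error is at most $t_{k,j}$. Hence
$$\pi_{k,j}:=\mathbb P_k(j_k=j)=F(t_{k,j})\prod_{i<j}\big(1-F(t_{k,i})\big),\tag{2.3}$$
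and, given the past and $j_k=j$, the error $\delta_{k+1}$ has the law of $Z$ conditioned on $Z\le t_{k,j}$.

Almost surely $F(\delta_k+r/2)>0$, and $a_{k,j}\to0$ as $j\to\infty$. Every line search therefore terminates almost surely, after $N_k:=j_k+1$ evaluations. Since $\mathbb P_k(j_k\le j)\ge F(t_{k,j})$, we also have
$$\mathbb E_k\beta_k\ge\rho^jF(t_{k,j})\qquad\text{for every }j.\tag{2.4}$$

## 3. Case Study: A One-Dimensional Quadratic

In this section $f(x)=x^2/2$, $\Omega=\mathbb R$, $x_0\neq0$, and the gradients are exact.

### 3.1. Exact Values and Adversarial Errors

The margin limits the accuracy even without noise. Let $Z=0$, let $\alpha_0=2\rho^{-i}$ for an integer $i\ge0$, and let $x_0^2=\epsilon_A/c$. The trials $j<i$ are rejected, and trial $i$ satisfies (2.1) with equality. Thus $x_{k+1}=-x_k$ and
$$S_K=\alpha_0\epsilon_A/c\qquad\text{for all }K.\tag{3.1}$$

If the errors are merely bounded by $\epsilon_b$, then a margin $\epsilon_A<\epsilon_b$ is not viable. Let the error be $-\epsilon_b$ at $x_0$ and $\epsilon_b$ elsewhere. If $f(x_0)<2(\epsilon_b-\epsilon_A)$, the first line search never terminates.

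### 3.2. Re-evaluating the Function

With stochastic noise, one can remove the bias in $\tilde f_k$ by evaluating $\tilde f(x_k)$ again. The accuracy is then limited by the noise, however small the margin.

**Proposition 3.1.** *Let $\alpha_0=12$, $\rho=1/2$ and $c\le1/4$. Suppose that $Z$ has a density bounded by $1/(2\sigma)$, as uniform and Gaussian variables do. If $\tilde f_k$ is replaced by a new evaluation of $\tilde f(x_k)$ at the start of every line search, then for every $\epsilon_A>0$,*
$$\liminf_{K\to\infty}S_K\ge\sigma/5040 .$$

*Proof.* Here $\mathbb E_k$ and $\mathbb P_k$ condition on the history before the re-evaluation. Trial $j$ multiplies $x_k$ by $1-12\cdot2^{-j}$, that is, by $-11,-5,-2,-\frac12,\frac14,\frac58,\dots$. We have $s_k=12x_k^2$, $a_{k,0}\le63x_k^2$ and $a_{k,3}\le0$. The difference of two independent errors is symmetric and has density at most $1/(2\sigma)$. Therefore $\mathbb P_k(j_k\le3)\ge1/2$, so that $\mathbb E_k\beta_k\ge1/16$.

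If $x_k^2\le\sigma/630$, then $\mathbb P_k(j_k=0)\ge\frac12-\frac{a_{k,0}}{2\sigma}\ge0.45$, and
$$\mathbb E_k\log|x_{k+1}/x_k|\ge0.45\log11-0.55\log4>0.3 .$$
Otherwise this expectation is at least $-\log4>-1.4$. Setting $q_K=K^{-1}\sum_{k<K}\mathbb P(x_k^2>\sigma/630)$, we obtain $\mathbb E\log|x_K/x_0|\ge K(0.3-1.7q_K)$.

Only the first three trials can increase $f$. By (2.1), the increase is at most $r$ plus a difference of two errors. Hence $\mathbb Ex_K^2=O(K)$, and $\mathbb E\log|x_K|\le O(\log K)$ by Jensen's inequality. It follows that $\liminf q_K\ge3/17>1/6$. Since $B_K\le K$, we have $S_K\ge\frac1{16}\cdot\frac{12\sigma}{630}\,q_K$, which gives the result. ∎

## 4. Convergence Analysis

We now show that, with stored values, (3.1) is close to the worst case for every noise distribution.

Summing (2.1) gives $c\sum_{k<K}\beta_ks_k\le\tilde f_0-\tilde f_K+Kr$. This bound charges $r$ to each iteration, including those with negligible steplength, and contributes $rK/(cB_K)$ to $S_K$. For Gaussian noise, $K/B_K$ is exponentially large in $\sigma^2/r^2$ (Theorem 5.5). Our goal is to charge $O(r)$ per *unit of steplength* instead.

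Let $J$ be the smallest positive integer with $\rho^J\alpha_0L\le1-c$, so that
$$\rho^{-J}\le\rho^{-1}\max\{1,\alpha_0L/(1-c)\}.$$
Define
$$\eta_k:=\Big(\epsilon_g\sqrt{\alpha_0s_k}-\frac{1-c}2s_k\Big)_+\ \le\ \eta:=\frac{\alpha_0\epsilon_g^2}{2(1-c)} .$$
By Lipschitz continuity of $g$ and (2.2),
$$a_{k,j}\le\rho^j\Big[-(1-c)s_k+\epsilon_g\sqrt{\alpha_0s_k}+\tfrac12\rho^j\alpha_0Ls_k\Big]\le\rho^j\eta_k\qquad\text{for }j\ge J.\tag{4.1}$$

Our potential assigns a weight to the stored error. Let
$$w(t):=\min\Big\{1,\ \frac Jr\int_{-\infty}^tF(y)\,dy\Big\},\qquad\psi(t):=\int_{-\infty}^tw(y)\,dy,$$
$$V_k:=f(x_k)-f_*+\psi(\delta_k)+4Jr\big(1-F(\delta_k)\big)\ \ge0 .$$
Where $w=1$, the sum $f(x_k)+\psi(\delta_k)$ varies like the stored value $\tilde f_k$. Where $w$ is close to zero, it varies like the true value. The function $w$ is nondecreasing and $(J/r)$-Lipschitz.

**Lemma 4.1.** *We have $\mathbb E\psi(Z)\le J\sigma^2/(2r)$ and $\mathbb EF(Z)\ge1/2$. Moreover, for every $t$ with $F(t)>0$,*
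$$\int_{-\infty}^tF(y)\big(1-w(y)\big)\,dy\le\frac rJ\,w(t),\tag{4.2}$$
$$\psi(t)-\mathbb E[\psi(Z)\mid Z\le t]\ge2rw(t)-2JrF(t),\tag{4.3}$$
$$\mathbb E[F(Z)\mid Z\le t]\ge F(t)/2.\tag{4.4}$$

*Proof.* Let $Z'$ be an independent copy of $Z$. Integrating $F$ twice gives $\psi(t)\le\frac J{2r}\mathbb E(t-Z')_+^2$, and $\mathbb E(Z-Z')_+^2=\sigma^2$. By symmetry, $\mathbb P(Z'\le Z\le t)\ge F(t)^2/2$. This is (4.4), and letting $t\to\infty$ gives $\mathbb EF(Z)\ge1/2$.

Almost everywhere, $w'=(J/r)F\,\mathbf 1_{\{w<1\}}$. Hence $F(1-w)\le(r/J)w'\le F$ almost everywhere. The first inequality gives (4.2). By Fubini's theorem and the second inequality, the left side of (4.3) equals
$$\frac1{F(t)}\int_{-\infty}^twF\ \ge\ \frac r{JF(t)}\int_{-\infty}^tww'=\frac{r\,w(t)^2}{2JF(t)} .$$
Finally, $w^2/(2JF)+2JF\ge2w$ by the arithmetic-geometric mean inequality. ∎

**Lemma 4.2.** *At every iteration of Algorithm 1,*
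$$\mathbb E_kV_{k+1}\le V_k-\Big[cs_k-7J\big(r\rho^{-J}+\eta_k/\rho\big)\Big]\mathbb E_k\beta_k .$$

*Proof.* Within this proof we write $\delta,t,a_j,t_j,\pi_j$ for $\delta_k,t_k,a_{k,j},t_{k,j},\pi_{k,j}$, and we consider only indices with $\pi_j>0$. By §2.2,
$$\mathbb E_k\big[f(x_{k+1})-f(x_k)+c\beta_ks_k+\psi(\delta_{k+1})-\psi(\delta)\big]=\sum_j\pi_jR_j,\tag{4.5}$$
where $R_j=a_j+\mathbb E[\psi(Z)\mid Z\le t_j]-\psi(\delta)$. Since $a_j=t-t_j$, we can write
$$R_j=\big[\psi(t)-\psi(\delta)\big]+\int_{t_j}^t(1-w)-\big[\psi(t_j)-\mathbb E[\psi(Z)\mid Z\le t_j]\big].\tag{4.6}$$
The first bracket is at most $rw(t)$. The oriented integral is at most $(a_j)_+$. The last bracket is nonnegative. Let $Q=\mathbb P_k(j_k<J)$. We divide the trials into two groups.

**Case 1: Long steps, $j<J$.** If $t_j<t$, then $\pi_j\le F(t_j)\le F(y)$ for $y\in[t_j,t]$, and (4.2) gives
$$\pi_j\int_{t_j}^t(1-w)\le\frac rJw(t).$$
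The same bound is trivial if $t_j\ge t$. There are at most $J$ long steps, so
$$\sum_{j<J}\pi_jR_j\le(Q+1)\,rw(t).\tag{4.7}$$

**Case 2: Short steps, $j\ge J$.** We apply (4.3) at $t_j$ and use $w(t_j)\ge w(t)-J(a_j)_+/r$. Then (4.6) yields
$$R_j\le-rw(t)+(1+2J)(a_j)_++2JrF(t_j).$$
By (4.1), $(a_j)_+\le\rho^j\eta_k$. By (4.4), $\sum_j\pi_jF(t_j)\le2\,\mathbb E_kF(\delta_{k+1})$. Thus
$$\sum_{j\ge J}\pi_jR_j\le-(1-Q)\,rw(t)+3J\eta_k\,\mathbb E_k\beta_k+4Jr\,\mathbb E_kF(\delta_{k+1}).\tag{4.8}$$

We now combine the two cases. The terms containing $w(t)$ in (4.7) and (4.8) add up to $2Qrw(t)\le2Qr$. By (4.5) and the definition of $V_k$,
$$\mathbb E_kV_{k+1}-V_k+cs_k\mathbb E_k\beta_k\le2rQ+3J\eta_k\,\mathbb E_k\beta_k+4JrF(\delta).\tag{4.9}$$

Clearly $Q\le\rho^{-J}\mathbb E_k\beta_k$. To bound $F(\delta)$, let $i$ be the smallest integer with $i\ge J$ and $\rho^i\eta_k\le r$. Then $t_i\ge\delta$ by (4.1), so (2.4) gives $F(\delta)\le\rho^{-i}\mathbb E_k\beta_k$. Either $i=J$ or $\rho^{i-1}\eta_k>r$, and in both cases $r\rho^{-i}\le r\rho^{-J}+\eta_k/\rho$. The right side of (4.9) is therefore at most
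$$\big[(2+4J)r\rho^{-J}+3J\eta_k+4J\eta_k/\rho\big]\mathbb E_k\beta_k\le7J\big(r\rho^{-J}+\eta_k/\rho\big)\mathbb E_k\beta_k .\qquad∎$$

We are ready for the main result.

**Theorem 4.3.** *Under Assumptions 2.1–2.3, for every $\epsilon_A>0$ and $K\ge1$, Algorithm 1 satisfies*
$$S_K\le\frac{f(x_0)-f_*+J\sigma^2/(4\epsilon_A)+4J\epsilon_A}{c\,B_K}+\bar\epsilon,\tag{4.10}$$
*where*
$$\bar\epsilon:=\frac{7J}c\left(\frac{2\epsilon_A}{\rho^J}+\frac{\alpha_0\epsilon_g^2}{2\rho(1-c)}\right)$$
*does not depend on $F$. Furthermore, almost surely on the event $\{\sum_k\beta_k=\infty\}$,*
$$\liminf_{k\to\infty}s_k\le\max\left\{\frac{4\alpha_0\epsilon_g^2}{(1-c)^2},\ \frac{14J\epsilon_A}{c\rho^J}\right\}.\tag{4.11}$$

*Proof.* Take expectations in Lemma 4.2, use $\eta_k\le\eta$, and sum over $k<K$. This gives
$$\mathbb EV_K+c\,\mathbb E\sum_{k<K}\beta_ks_k\le\mathbb EV_0+c\,\bar\epsilon\,B_K .$$
We have $V_K\ge0$, and by Lemma 4.1, $\mathbb EV_0\le f(x_0)-f_*+J\sigma^2/(2r)+2Jr$. This proves (4.10).

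Let $\bar s$ be the right side of (4.11). Fix $m\in\mathbb N$ and $\gamma>0$, and let $\tau$ be the first $k\ge m$ with $s_k<\bar s+\gamma$. For $m\le k<\tau$ we have $\eta_k=0$, so Lemma 4.2 gives $\mathbb E_kV_{k+1}\le V_k-c\gamma\,\mathbb E_k\beta_k$. Hence $c\gamma\,\mathbb E\sum_{m\le k<\tau}\beta_k\le\mathbb EV_m<\infty$. It follows that $\tau<\infty$ almost surely on $\{\sum\beta_k=\infty\}$. Taking all $m$ and all rational $\gamma>0$ proves (4.11). ∎

**Remark 4.4.** In the noiseless example (3.1), $S_K$ is within a factor $14J/(\rho(1-c))$ of $\bar\epsilon$. The dependence on $\epsilon_A$ therefore cannot be improved, and the dependence on $\alpha_0L$ is sharp up to the logarithmic factor $J$.

**Remark 4.5.** Let $Z$ be uniform on $[-\epsilon_b,\epsilon_b]$, with $\epsilon_A\le\epsilon_b$ and $\epsilon_g=0$. By (4.1), each trial $j\ge J$ succeeds with probability at least $\epsilon_A/\epsilon_b$. Hence $B_K\ge K\rho^J\epsilon_A/\epsilon_b$ and $\mathbb EN_k\le J+\epsilon_b/\epsilon_A$, so any accuracy is reached at polynomial cost. On the problem of Proposition 3.1, Algorithm 1 has $\limsup S_K=O(\epsilon_A)$, whereas re-evaluation gives $\liminf S_K\ge\sigma/5040$.

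## 5. Choosing the Relaxation $\epsilon_A$

Theorem 4.3 is useful when the steplengths have infinite sum. We now determine when this happens, and at what cost.

Let $j_*$ be the smallest $j\ge J$ with $\rho^j\eta\le r/2$. By (2.4) and (4.1),
$$\mathbb E_k\beta_k\ge\rho^{j_*}F(\delta_k+r/2).\tag{5.1}$$
If the noise is bounded below, the right side is bounded away from zero. In that case $B_K$ grows linearly for every $\epsilon_A>0$. For the rest of this section we suppose that $F(t)>0$ for all $t$, and we add an assumption that holds whenever $\Omega$ is compact.

**Assumption 5.1.** The gradient $g$ is bounded on $\Omega$.

With $D:=2\alpha_0(\sup_\Omega\|g\|+\epsilon_g)^2$, we then have
$$|a_{k,j}|\le D\rho^j,\qquad F(t_k-D)\le\mathbb E_k\beta_k\le\frac{F(t_k+D)}{1-\rho}.\tag{5.2}$$

### 5.1. A Threshold Set by the Lower Tail

We say that the lower tail of the noise has *scale* $b\in[0,\infty]$ if
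$$\lim_{t\to-\infty}\frac{F(t-y)}{F(t)}=e^{-y/b}\qquad\text{for all }y>0 .$$
The limit is read as $0$ when $b=0$ and as $1$ when $b=\infty$. Gaussian noise has $b=0$, Laplace noise has $b=\sigma/\sqrt2$, and Student noise has $b=\infty$.

**Lemma 5.2.** *Suppose that the lower tail has scale $b$, and let $\theta\ne0$ satisfy $\theta b<1$. As $\delta_k\to-\infty$,*
$$\mathbb E_ke^{-\theta(\delta_{k+1}-\delta_k)}\to\frac{e^{-\theta r}}{1-\theta b},$$
*at a rate that depends only on $F,r,D,\rho$ and $\theta$. For $b=\infty$ and $\theta<0$, the limit is zero.*

*Proof.* Let
$$m(t):=\mathbb E[e^{\theta(t-Z)}\mid Z\le t]=1+\theta\int_0^\infty e^{\theta y}\frac{F(t-y)}{F(t)}\,dy .$$
We claim that $m(t)\to1/(1-\theta b)$ as $t\to-\infty$, by dominated convergence. For $\theta<0$ the integrand is at most $e^{\theta y}$. For $\theta>0$, choose $b'\in(b,1/\theta)$. For all sufficiently negative $t$ we have $F(t-1)/F(t)\le e^{-1/b'}$, and hence $F(t-y)/F(t)\le e^{-(y-1)/b'}$. This proves the claim.

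The expectation in the lemma equals $e^{-\theta r}\sum_j\pi_{k,j}e^{\theta a_{k,j}}m(t_{k,j})$. By (5.2), $|a_{k,j}|\le D$ and $\sum_j\pi_{k,j}|a_{k,j}|\le D\,\mathbb E_k\beta_k\to0$. The result follows. ∎

**Theorem 5.3.** *Suppose that Assumption 5.1 holds and that the lower tail has scale $b$.*

*(i) If $2\epsilon_A>b$, then $\inf_k\mathbb E\beta_k>0$ and $\sum_k\beta_k=\infty$ almost surely. Consequently $S_K\le\bar\epsilon+O(1/K)$, and (4.11) holds almost surely.*

*(ii) If $2\epsilon_A<b$, then $\mathbb E\sum_k\beta_k$ is bounded by a constant depending only on $F,\epsilon_A,D$ and $\rho$, and the iterates converge almost surely. If in addition $\epsilon_g=0$, then almost surely the limit is not stationary unless one of the iterates is.*

*Proof.* (i) Choose $\theta>0$ so small that $\theta b<1$ and $e^{-\theta r}<1-\theta b$. By Lemma 5.2, there are $q<1$ and $M$ such that $\mathbb E_ke^{-\theta\delta_{k+1}}\le qe^{-\theta\delta_k}$ when $\delta_k\le-M$. When $\delta_k>-M$,
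$$\mathbb E_ke^{-\theta\delta_{k+1}}\le\mathbb Ee^{-\theta Z}/F(-M-D),$$
and this is finite because $m(t)$ is finite. Hence $\sup_k\mathbb Ee^{-\theta\delta_k}<\infty$.

Markov's inequality and (5.1) now give $\inf_k\mathbb E\beta_k>0$. By Fatou's lemma, $\limsup\delta_k>-\infty$ almost surely, so $\sum\mathbb E_k\beta_k=\infty$ by (5.1). Since $0\le\beta_k\le1$, the conditional Borel–Cantelli lemma gives $\sum\beta_k=\infty$ almost surely.

(ii) Choose $\vartheta>0$ with $e^{\vartheta r}<1+\vartheta b$, and let $W_k=\min\{1,e^{\vartheta(\delta_k+M)}\}$. By Lemma 5.2 with $\theta=-\vartheta$, there are $M$ and $q<1$ such that $\mathbb E_kW_{k+1}\le qW_k$ when $\delta_k\le-M$. When $\delta_k>-M$ we have $W_k=1$. Since $\delta_{k+1}$ is conditionally stochastically smaller than $Z$,
$$\mathbb E_kW_{k+1}\le\mathbb E\min\{1,e^{\vartheta(Z+M)}\}<1 .$$
After increasing $q<1$ if necessary, we obtain $\mathbb EW_k\le q^k$.

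Choose $\gamma>0$ with $qe^{\vartheta\gamma}<1$. Then $\mathbb P(\delta_k>-M-\gamma k)\le(qe^{\vartheta\gamma})^k$, and (5.2) gives
$$\mathbb E\beta_k\le(qe^{\vartheta\gamma})^k+\frac{F(r+D-M-\gamma k)}{1-\rho}.$$
This is summable because $\mathbb E|Z|<\infty$. The directions $\tilde p_k$ are bounded, so the iterates converge almost surely.

Finally, the map $x\mapsto P_\Omega[x-\alpha_0g(x)]-x$ is $(2+\alpha_0L)$-Lipschitz. If $\epsilon_g=0$, then
$$\|p_{k+1}\|\ge\big(1-(2+\alpha_0L)\beta_k\big)\|p_k\| .$$
Since $\sum\beta_k<\infty$, these factors are positive from some index on, and their product from that index is positive. Thus $\lim\|p_k\|>0$ unless some $p_k$ vanishes. ∎

The failure in (ii) can occur far from stationarity. Take $f(x)=\mu x$ on $\Omega=[0,R]$ with $\mu>0$, $x_0=R$ and exact gradients. The expected distance traveled is bounded independently of $R$. With probability tending to one as $R\to\infty$, we therefore have $s_k=\alpha_0\mu^2$ for all $k$, and $\mu$ is arbitrary.

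For the rule $\epsilon_A=\lambda\sigma$, the theorem has the following consequences. Every $\lambda>0$ works for Gaussian noise. The critical value for Laplace noise is $\lambda=1/(2\sqrt2)$. No value of $\lambda$ works for Student noise of finite variance.

### 5.2. Increasing the Noise Level: The Gaussian Case

For Gaussian noise, the only penalty for a small margin is cost. We study the limit $\lambda=\epsilon_A/\sigma\to0$, with $\rho$ fixed and $D/\sigma$ bounded. This covers both decreasing the margin and increasing the noise on a fixed problem.

After shifting and scaling, $F$ is the standard normal distribution function, $r=2\lambda\le1$, and $D$ in (5.2) may be taken to be a fixed constant. Let
$$G:=-\log F,\qquad h:=-G'=F'/F,\qquad y_k:=G(t_k),\qquad z_k:=G(t_{k,j_k}).$$
The function $h$ is decreasing, and the standard bounds on Mills' ratio give
$$t_-\le h(t)\le t_-+1,\qquad\tfrac12t_-^2\le G(t)\le t_-^2+2,\qquad G(t)\sim\tfrac12t^2\ \ (t\to-\infty).\tag{5.3}$$

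If $j_k=j$, then $|z_k-y_k|\le\rho^jDh(t_k-D)$. We also have $\pi_{k,j}\le F(t_k+D)$, and $e^{\rho^jx}-1\le\rho^j(e^x-1)$ for $x\ge0$. Summing over $j$, we get, for $\theta\in[-2,1]$,
$$\big|\mathbb E_ke^{\theta(z_k-y_k)}-1\big|\le\omega(t_k),\qquad\omega(t):=\frac{F(t+D)\big(e^{2Dh(t-D)}-1\big)}{1-\rho}.\tag{5.4}$$
By (5.3), $\omega$ is bounded and $\omega(t)\to0$ as $t\to-\infty$.

Both the cost and the steplength are governed by exponential moments of $y_k$. Write $\langle X_k\rangle:=K^{-1}\sum_{k<K}\mathbb EX_k$, and define
$$\varphi_K(\theta):=\log\langle e^{\theta y_k}\rangle,\qquad U(\theta):=-\frac{\log(1-\theta)}\theta,\qquad\Lambda(\theta):=\frac12\int_0^\theta U(s)^2\,ds,$$
with $U(0)=1$. The function $U$ also determines the growth exponent of the number of records for exponential variables [15].

**Lemma 5.4.** *Let $\theta\in[-2,1]$ and $\gamma>0$. For all sufficiently small $r$, we have $r^2|\varphi_K(\theta)|\le|\Lambda(\theta)|+\gamma$ for every $K$, and $|r^2\varphi_K(\theta)-\Lambda(\theta)|\le\gamma$ for all sufficiently large $K$.*

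The proof is given in Appendix A.

**Theorem 5.5.** *Suppose that the noise is Gaussian, that Assumption 5.1 holds, and that $D\le D_0\sigma$. Let*
$$\kappa_1=\frac{\pi^2}{24}\approx0.411,\qquad\kappa_2=\frac{\pi^2}{48}-\frac{\log^22}4\approx0.086 .$$
*For every $\gamma>0$ there is $\lambda_0=\lambda_0(\gamma,D_0,\rho)>0$ such that, if $\lambda=\epsilon_A/\sigma\le\lambda_0$, then for all sufficiently large $K$,*
$$e^{(\kappa_1-\gamma)/\lambda^2}\le\frac1K\sum_{k<K}\mathbb EN_k\le e^{(\kappa_1+\gamma)/\lambda^2},\qquad e^{-(\kappa_2+\gamma)/\lambda^2}\le\frac{B_K}K\le e^{-(\kappa_2-\gamma)/\lambda^2}.$$
*The upper bound on the number of evaluations and the lower bound on $B_K$ hold for every $K\ge1$.*

*Proof.* By (2.3), $\mathbb P_k(N_k>j)=\pi_{k,j}/F(t_{k,j})$. Summing over $j$ gives $\mathbb E_kN_k=\mathbb E_ke^{z_k}$. By (5.4), this is at most $Ce^{y_k}$, and it is at least $e^{y_k}/2$ when $t_k$ is below a fixed level. Above that level, $y_k$ is bounded and $N_k\ge1$. Hence $\log\langle N_k\rangle=\varphi_K(1)+O(1)$.

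By (5.3), for each $\zeta\in(0,1)$,
$$|G(t_k\pm D)-y_k|\le D\big(\sqrt{2y_k}+D+1\big)\le\zeta y_k+C_\zeta .$$
Together with (5.2), this yields
$$\varphi_K(-1-\zeta)-C'_\zeta\le\log(B_K/K)\le\varphi_K(-1+\zeta)+C'_\zeta .$$

We now apply Lemma 5.4 with $\zeta$ small, and use the continuity of $\Lambda$. Differentiation confirms that
$$\Lambda(\theta)=\operatorname{Li}_2(\theta)-\frac{1-\theta}{2\theta}\log^2(1-\theta),$$
where $\operatorname{Li}_2$ is the dilogarithm. Thus $\Lambda(1)=\pi^2/6=4\kappa_1$ and $\Lambda(-1)=-\pi^2/12+\log^22=-4\kappa_2$. Since $r^2=4\lambda^2$, the result follows. ∎

In the long run, the ratio of expected evaluations to expected total steplength is therefore $\exp((\kappa_1+\kappa_2+o(1))/\lambda^2)$, where
$$\kappa_1+\kappa_2=\frac{\pi^2}{16}-\frac{\log^22}4\approx0.497 .$$
By Theorem 4.3, on a fixed problem with exact gradients, an expected number of evaluations of this order suffices to obtain $S_K=O(\epsilon_A)$.

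## 6. Final Remarks

When accepted values are stored, the margin and the noise play different roles. The margin bounds the limiting accuracy. The lower tail of the noise decides whether the iterates keep moving. For Gaussian noise, the ratio of margin to noise level decides the cost. This is consistent with the observation in [10] that reducing $\epsilon_A$ removes oscillations and increases the number of rejections. It also gives a reason to keep $\lambda$ of order one that is based on cost. If samples can be averaged, lowering $\sigma$ is far cheaper than working with a very small $\lambda$.

Our results concern the line search itself and are not statements about oracle complexity. Methods that control the step through gradients can avoid the effect of function noise by other means; see, e.g., [8]. When the gradient is computed by finite differences, the noise still enters through $\epsilon_g$, and Assumption 2.2 then generally requires bounded noise.

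We have not treated the critical case $2\epsilon_A=b$, or errors that are correlated at nearby points. As in the convergence theorem of [10], we place no limit on the number of backtracks. Discarding a step after a fixed number of trials, as the self-calibrated method of [10] does, gives a different process to which Lemma 4.2 does not apply.

## References

[1] C. Andrieu and G. O. Roberts, *The pseudo-marginal approach for efficient Monte Carlo computations*, Ann. Statist., 37 (2009).

[2] D. Antipov and B. Doerr, *Evolutionary algorithms are significantly more robust to noise when they ignore it*, Proc. IJCAI, 2025; arXiv:2409.00306.

[3] D. V. Arnold and H.-G. Beyer, *Local performance of the (1+1)-ES in a noisy environment*, IEEE Trans. Evol. Comput., 6 (2002).

[4] N. Balakrishnan, K. Balasubramanian, and S. Panchapakesan, *δ-exceedance records*, J. Appl. Statist. Sci., 4 (1996).

[5] A. S. Berahas, R. H. Byrd, and J. Nocedal, *Derivative-free optimization of noisy functions via quasi-Newton methods*, SIAM J. Optim., 29 (2019).

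[6] A. S. Berahas, L. Cao, and K. Scheinberg, *Global convergence rate analysis of a generic line search algorithm with noise*, SIAM J. Optim., 31 (2021).

[7] A. S. Berahas, L. Cao, and K. Scheinberg, *Stochastic and noisy oracles in smooth continuous optimization*, arXiv:2610.41086, 2026.

[8] H. Hamaguchi, N. Marumo, and A. Takeda, *Practical regularized quasi-Newton methods with inexact function values*, arXiv:2603.10642, 2026.

[9] B. Jin, K. Scheinberg, and M. Xie, *High probability complexity bounds for adaptive step search based on stochastic oracles*, SIAM J. Optim., 34 (2024).

[10] Y. Lou, S. Sun, and J. Nocedal, *Design guidelines for noise-tolerant optimization with applications in robust design*, arXiv:2401.15007, 2024.

[11] J. J. Moré and S. M. Wild, *Estimating computational noise*, SIAM J. Sci. Comput., 33 (2011).

[12] S.-C. Park and J. Krug, *δ-exceedance records and random adaptive walks*, J. Phys. A, 49 (2016); arXiv:1603.05102.

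[13] S.-C. Park, I. G. Szendro, J. Neidhart, and J. Krug, *Phase transition in random adaptive walks on correlated fitness landscapes*, Phys. Rev. E, 91 (2015), 042707.

[14] K. Scheinberg and M. Xie, *Stochastic adaptive optimization with unreliable inputs: A unified framework for high-probability complexity analysis*, arXiv:2511.19411, 2025.

[15] V. M. Schimmenti, S. N. Majumdar, and A. Rosso, *Statistical properties of avalanches via the c-record process*, arXiv:2106.01411, 2021.

[16] Z. Zhou and X. Jiang, *Blind random search with noisy loss measurements: Averaging, thresholding, and almost sure convergence*, arXiv:2609.04636, 2026.

## Appendix A. Supplementary Proof

*Proof of Lemma 5.4.* We show that the slope of $\varphi_K$ near $\theta$ is asymptotically $U(\theta)^2/(2r^2)$. The constants $C$ below do not depend on $r$ or $K$.

Let $v_k=G(\delta_k)$ and $u_k=r\,(t_k)_-$. Since $v_k-y_k=\int_{t_k-r}^{t_k}h$, the bounds (5.3) give
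$$u_k\le v_k-y_k\le u_k+2r.\tag{A.1}$$
Given the past and $j_k$, the ratio $F(\delta_{k+1})/F(t_{k,j_k})$ is uniform on $(0,1)$. Thus $v_{k+1}-z_k$ is a standard exponential variable, and so is $v_0$. Since $z_k\ge0$, the variable $v_{k+1}$ conditionally dominates a standard exponential variable.

For $\theta\in[-2,1)$ we have $(1-\theta)^{-1}=e^{\theta U(\theta)}$, and (5.4) yields
$$\mathbb E_ke^{\theta v_{k+1}}-e^{\theta v_k}=e^{\theta y_k}\Big[(1+\xi_k)e^{\theta U(\theta)}-e^{\theta(v_k-y_k)}\Big],\qquad|\xi_k|\le\omega(t_k).\tag{A.2}$$
Since $0\le y_k\le v_k$, induction shows that $\varphi_K(\theta)$ is finite for $\theta<1$. Also, $\varphi_K$ is nondecreasing and $\varphi_K(0)=0$. Because $v_K$ stochastically dominates $v_0$, telescoping gives
$$\operatorname{sign}(\theta)\,\big\langle\mathbb E_ke^{\theta v_{k+1}}-e^{\theta v_k}\big\rangle\ge0.\tag{A.3}$$

**Step 1: Upper bound on the slope.** Fix a nonzero $\theta\in[-2,1)$ and $\nu>U(\theta)$. On $\{u_k>\nu\}$ we have $t_k<-\nu/r$, so $\xi_k\to0$ uniformly there as $r\to0$. By (A.1), for small $r$, the bracket in (A.2) multiplied by $\operatorname{sign}(\theta)$ is at most $-1/C$ on this event. It is at most $C$ everywhere. Therefore (A.3) implies
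$$\langle e^{\theta y_k}\rangle\le C\,\langle e^{\theta y_k}\mathbf 1_{\{u_k\le\nu\}}\rangle .$$
On $\{u_k\le\nu\}$ we have $y_k\le G(-\nu/r)$. Hence, for $\theta'<\theta$ and all $K$,
$$\varphi_K(\theta)-\varphi_K(\theta')\le(\theta-\theta')\,G(-\nu/r)+C.\tag{A.4}$$

By (5.3), $r^2G(-\nu/r)\to\nu^2/2$. We sum (A.4) over a fixed partition of the interval between $0$ and $\theta$, let $r\to0$, and then refine the partition while taking each $\nu$ close to the corresponding value of $U$. For $\theta<0$, we replace the right endpoint $0$ by a small positive number, which is permitted by monotonicity. This proves the first assertion of the lemma for $\theta<1$.

**Step 2: The endpoint $\theta=1$.** For $\theta\in[\frac12,1)$, relations (A.1)–(A.3) give
$$\langle e^{\theta y_k+u_k/2}\rangle\le\langle e^{\theta v_k}\rangle\le\frac C{1-\theta}\langle e^{\theta y_k}\rangle,$$
with $C$ independent of $\theta$. Consider the probability measure obtained by weighting $\langle\cdot\rangle$ with $e^{\theta y_k}$. Under this measure, the event $\{u_k>x\}$ has probability at most $Ce^{-x/2}/(1-\theta)$. The mean of $u_k^2$ is therefore at most $C(1+\log^2(1-\theta))$.

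The mean of $y_k$ under the same measure is $\varphi_K'(\theta)$, and $y_k\le u_k^2/r^2+2$ by (5.3). Integrating, and using monotone convergence at $1$, we obtain
$$r^2\big(\varphi_K(1)-\varphi_K(\theta)\big)\le C\int_\theta^1\big(1+\log^2(1-s)\big)\,ds .$$
The right side tends to zero as $\theta\to1$. This proves the first assertion for $\theta=1$. In particular, $\sup_K\varphi_K(1)<\infty$ for small $r$.

**Step 3: Lower bound on the slope.** Fix a nonzero $\theta\in[-2,1)$ and $0<\nu<U(\theta)$. For a large constant $M$, let
$$W_k=e^{\theta\max\{v_k,M\}},\qquad X_k=\operatorname{sign}(\theta)\,(\mathbb E_kW_{k+1}-W_k).$$

If $v_k\le M$, then $X_k\ge1/C$, because $v_{k+1}$ dominates a standard exponential variable. In this case $e^{\theta y_k}\le e^M$.

If $v_k>M$, then $X_k$ is at least $\operatorname{sign}(\theta)$ times the quantity in (A.2). On this event, $|\xi_k|$ is as small as we wish when $M$ is large, uniformly in $r\le1$. By (A.1), for small $r$, we get $X_k\ge e^{\theta y_k}/C$ when $u_k\le\nu$, and $X_k\ge-Ce^{\theta y_k+u_k}$ when $u_k>\nu$.

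In all cases, therefore,
$$X_k\ge C^{-1}e^{\theta y_k}-Ce^{\theta y_k+u_k}\mathbf 1_{\{u_k>\nu\}}.\tag{A.5}$$

Next, $\langle X_k\rangle=\pm(\mathbb EW_K-\mathbb EW_0)/K\to0$ as $K\to\infty$. For $\theta<0$, this holds because $W_k\le1$. For $\theta>0$, it follows from Step 2 and Jensen's inequality, since
$$\mathbb Ee^{\theta v_K}\le C\,\mathbb Ee^{\theta y_{K-1}}\le C\big(Ke^{\varphi_K(1)}\big)^\theta=o(K).$$
By Step 1, $\langle e^{\theta y_k}\rangle$ is bounded away from zero as $K$ varies. Thus (A.5) gives, for large $K$,
$$\langle e^{\theta y_k}\rangle\le C\,\langle e^{\theta y_k+u_k}\mathbf 1_{\{u_k>\nu\}}\rangle .$$

Fix $\theta'\in(\theta,1]$. On $\{u_k>\nu\}$ we have $y_k=G(-u_k/r)$. By (5.3), the function $u\mapsto u-(\theta'-\theta)G(-u/r)$ has derivative at most $1-(\theta'-\theta)\nu/r^2$ on $[\nu,\infty)$, and this is negative for small $r$. Consequently, for small $r$ and large $K$,
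$$\varphi_K(\theta')-\varphi_K(\theta)\ge(\theta'-\theta)\,G(-\nu/r)-C.\tag{A.6}$$

We sum (A.6) over partitions as in Step 1. A subinterval whose left endpoint is $0$ can be omitted, since its contribution is nonnegative. We conclude that $r^2|\varphi_K(\theta)|\ge|\Lambda(\theta)|-\gamma$ for each $\theta\in[-2,1]$, when $r$ is small and $K$ is large. Since $\varphi_K(\theta)$ and $\Lambda(\theta)$ have the same sign, this and the first assertion prove the second. ∎
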